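\documentclass[11pt,letterpaper]{article}

\usepackage{paralist,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\title{No universal reasoner for PAC-Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:~~}}{\hfill$\blacksquare$\medskip}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Tagged}{\mathrm{Tag}}
\newcommand{\Sound}{\mathrm{Sound}}

\begin{document}
\maketitle

\begin{abstract}
Any tractable fragment of a proof system that is closed under restrictions can
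be used to certify, from partially obscured examples, that a query is
approximately valid. What it certifies depends on how the query is written: a
weak fragment can often do the work of a strong one once the query has been
{\em reformulated} with auxiliary variables and redundant knowledge. We ask
whether a single fragment, or a single algorithm of any kind, can do the work of
all tractable fragments in this way. We show that none can unless
$\coNP\subseteq\NP/\poly$. For every sound polynomial-time reasoner, there are
constant-depth formulas that a single evaluation shows to be forced true on a
$1-n^{-\beta}$ fraction of the examples, but that have no polynomial-size
reformulation which the reasoner certifies to be even $n^{-\beta}$-valid. This
holds for uniformly distributed examples whose attributes are hidden
independently at any constant rate, and even if the reasoner is handed proofs
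after it has seen the examples. For nonuniform algorithms, our assumption is
necessary as well as sufficient, and the obstruction disappears if the reasoner
may take the independent masking process on trust.
\end{abstract}

\newpage

\section{Introduction}

In Valiant's PAC-Semantics~\cite{valiant00}, a formula is judged by the
probability that it holds under an unknown distribution. Juba~\cite{juba12}
showed how to certify that this probability is high from examples in which some
attributes are hidden. His algorithm, DecidePAC, plugs each example into the
query, looks for a simple proof of what remains, and counts its successes. If
the simple proofs are closed under restrictions, then it implicitly makes use of
every premise that is witnessed on most examples. He applied this to four
fragments, drawn from resolution, RES$(k)$, polynomial calculus and cutting
planes, and remarked that a better notion of witnessing than his might exist.

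There is another way to get more out of such a system, which a small story will
illustrate. A pump draws from one tank when a valve is open and from a second
tank when it is closed, so it has water when $(x_1\wedge x_2)\vee(\neg x_1\wedge
x_3)$. An inspector usually finds both tanks full, but cannot see the valve.
Evaluating the formula one connective at a time tells her nothing. She could
adopt a stronger method, one that reasons by cases. Or an engineer could add the
redundant term $x_2\wedge x_3$ to the formula, once and for all, after which her
old method works. Much of the practice of encoding constraints for SAT solvers
follows the second course: the solver stays fixed and the problem is rewritten.

This suggests a question. {\em Is there one tractable fragment that can certify
whatever any other can, once the query has been suitably rewritten?} We give the
engineer unlimited time and let her introduce auxiliary variables. We only ask
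that the new query be of polynomial size and mean the same thing. The usual
evidence against a best proof system says nothing here, since she can replace
any hard tautology by the constant $1$.

We show that the answer is no, unless $\coNP\subseteq\NP/\poly$ and hence the
polynomial hierarchy collapses~\cite{yap83}. Our lower bound
(Theorem~\ref{main-thm}) is not confined to DecidePAC. It applies to every
efficient algorithm with the same soundness guarantee, including those that pool
information across examples or check proofs in an arbitrarily strong system. The
examples are uniformly distributed, and each attribute is revealed independently
with probability, say, $0.99$. The queries themselves are easy: one evaluation
decides exactly whether a partial assignment forces the query to be true, and
almost all of the examples do force it. Still, the given algorithm cannot
certify any small reformulation to be even $1\%$ valid.

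Two further results locate the source of the difficulty. In
Section~\ref{universal} we show that, among nonuniform algorithms, a universal
fragment exists {\em if and only if} $\coNP\subseteq\NP/\poly$. Among uniform
algorithms, under a standard derandomization hypothesis, one exists if and only
if there is an optimal proof system. In Section~\ref{trust} we show that a
universal nonuniform reasoner exists unconditionally if it need only be sound
when attributes really are hidden independently at a known rate. So the obstacle
is the need to guard against masks that depend on the example, even when the
actual masks do not.

The proof turns an instance of three-dimensional matching into a formula and a
distribution of ``disguised copies'' of the instance. If the instance has no
large matching, then the formula is easy, and is false on every copy. If it has
a large matching, then a mask that reveals only this matching makes the copies
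look like independently masked uniform examples. A reformulation that rejects
the copies, and yet is certified from uniform examples, is therefore evidence
that there is no large matching. This evidence can be checked by sampling, with
no need to check that the reformulation is correct.

\paragraph{Relationship to other work}
The closest results concern particular weak mechanisms. Bessiere et
al.~\cite{bknw09} showed that a constraint propagator can be simulated by unit
propagation on a small CNF exactly when it has small monotone circuits.
Ikenmeyer et al.~\cite{ikllms19} related three-valued evaluation of circuits,
which is essentially witnessed evaluation, to monotone circuits in a similar
way. Together with monotone lower bounds for tractable
functions~\cite{razborov85,tardos88,cgrss25}, these show unconditionally that
those two mechanisms are not universal. Such arguments do not reach mechanisms
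that are stronger than monotone circuits. Our result is conditional, as it must
be, but covers all mechanisms at once.

Classical limits on knowledge compilation~\cite{sk96,dm02} also allow unlimited
preprocessing, but the limits that apply to all target languages concern tasks
that are intractable to begin with. Our queries already have an exact, fast
reasoner. Juba has studied proof search under restricted distributions and
masks, obtaining both algorithms~\cite{juba13a} and cryptographic
hardness results~\cite{juba13b}. These concern finding proofs of the query as
given, whereas we show that short proofs do not exist for any version of it.

Several of our tools are borrowed. Arthur--Merlin protocols built on randomly
disguised instances go back to Goldreich et al.~\cite{gmw91} and Feigenbaum and
Fortnow~\cite{ff93}. Our disguise uses the ramp version~\cite{bm84} of Shamir's
secret sharing~\cite{shamir79}. The universal fragment in
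Section~\ref{universal} uses the familiar device of attaching a proof of
soundness to an algorithm, as in Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{kp89}.

\section{Definitions and preliminaries}

\paragraph{PAC-Semantics and partial observability}
We use the model of~\cite{juba12}, whose masking processes are due to
Michael~\cite{michael10}. A formula is {\em $v$-valid} under a distribution $D$
on $\{0,1\}^n$ if it holds with probability at least $v$. A {\em partial
assignment} is a string $\rho\in\{0,1,*\}^n$, and another assignment, partial or
total, {\em extends} $\rho$ if it agrees with $\rho$ wherever $\rho_i\neq *$. A
{\em masking process} $M$ is a random function that takes each $x$ to a partial
assignment that $x$ extends. We write $M(D)$ for the resulting distribution of
examples. Note that any joint distribution of pairs $(x,\rho)$ in which $x$
extends $\rho$ arises from a masking process: for each $x$, draw its image from
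the conditional distribution of $\rho$.

We write $U_n$ for the uniform distribution, and $M_p$ for the process that
reveals each attribute independently with probability $p$. Throughout, $p\in
(0,1)$ is a fixed rational number.

\paragraph{Formulas and restrictions}
Formulas are built from variables and constants by negation and threshold
connectives $[\sum_iw_i\phi_i\geq d]$, with integers $w_i,d$ written in binary.
The size of a formula is its length in bits, including a list of its variables.
A formula is {\em witnessed} under $\rho$ if it receives a value in the following
bottom-up evaluation. Constants and revealed variables have their values, and a
connective has a value when the values of its witnessed arguments determine it.
The {\em restriction} $\phi|_\rho$ is that value if $\phi$ is witnessed.
Otherwise it is obtained by deleting the witnessed arguments of each threshold
connective and subtracting the weights of the true ones from its threshold.
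Restricting in two stages gives the same formula as restricting all at
once~\cite{juba12}.

A {\em query} $\theta=(H,\varphi)$ consists of a set of hypotheses and a goal,
and is true when $\bigwedge H\Rightarrow\varphi$ is. We put $\theta|_\rho=
(H|_\rho,\varphi|_\rho)$, and regard a formula as a query with no hypotheses.

\begin{definition}[Fragment]
A {\em fragment} is a set $\calT$ of tautological queries that is closed under
restrictions. It is {\em tractable} if some polynomial-time algorithm accepts
all members of $\calT$ and accepts only tautologies, and {\em decidable} if some
such algorithm accepts exactly $\calT$.
\end{definition}

The queries provable in a restriction-closed set of proofs form a fragment, and
tractability says that the limited decision problem of~\cite{juba12} can be
solved efficiently. Conversely, each fragment that we construct consists of
formulas and contains $1$, so taking its members as axioms gives a
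restriction-closed proof system in the sense of~\cite{juba12}. We add the word
{\em nonuniform} when an algorithm may take polynomial-length advice.

\paragraph{Reformulations}
A query may mention {\em auxiliary variables} $y$ in addition to the attributes
$x_1,\ldots,x_n$. The data say nothing about these, so a partial assignment to
the attributes is understood to leave them hidden.

\begin{definition}[Reformulation]
Let $\chi$ be a query over the attributes. A query $\theta$ is a {\em safe
reformulation} of $\chi$ if $\chi(x)=1$ for every $x\in\{0,1\}^n$ such that
$\theta|_x$ is a tautology. It is an {\em exact reformulation} if the converse
holds as well.
\end{definition}

For example, we obtain an exact reformulation by adding hypotheses that define
new variables, together with any lemmas that follow from the hypotheses. Our
lower bounds apply to all safe reformulations, and our upper bounds use exact
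ones.

\paragraph{Reasoners}
We want a lower bound for any algorithm that could take the place of DecidePAC,
so we retain only its soundness guarantee.

\begin{definition}[Reasoner]\label{reasoner-def}
A {\em claim} $(\theta,v,a)$ consists of a query $\theta$, a rational number
$v$, and an arbitrary string $a$, the {\em annotation}. Its {\em cost} $s$ is its
length in bits. A {\em reasoner} is a polynomial-time algorithm that is given a
claim, $s$ examples, $s$ random bits, and a proof of at most $s$ bits. A run is
{\em accepting} if, for those examples and random bits, some proof makes the
algorithm accept. We require that for every claim, every distribution $D$ on
the variables of $\theta$ under which $\theta$ is not $v$-valid, and every
masking process $M$, a run on examples from $M(D)$ is accepting with probability
at most $1/3$.

The reasoner {\em certifies} a claim from a distribution of examples if a run is
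accepting with probability at least $2/3$.
\end{definition}

The annotation can carry accuracy parameters or hints, and can be padded to
provide more examples, random bits or room for proofs. The algorithm may of
course ignore the proof. Every polynomial-time algorithm with the soundness
guarantee of~\cite{juba12} thus yields a reasoner. We record the case of
DecidePAC in a form that allows proofs to be supplied.

\begin{proposition}[Counting proofs gives a reasoner]\label{counting}
Let $V(\theta,\rho,\pi)$ be a polynomial-time predicate that holds only if
$\theta|_\rho$ is a tautology. There is a reasoner with the following property.
If an example $\rho$ has some $\pi$ of length at most $\ell$ satisfying
$V(\theta,\rho,\pi)$ with probability at least $v+\gamma$, then it certifies a
claim $(\theta,v,a)$ of cost polynomial in $\ell$, $1/\gamma$ and the lengths of
$\theta$ and $v$.
\end{proposition}
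\begin{proof}
The annotation specifies a number $t\leq s$. The reasoner accepts if it is given
such a $\pi$ for at least a $v+t^{-1/2}$ fraction of the first $t$ examples. The
probability that $\theta|_\rho$ is a tautology is at most the probability of
$\theta$ under $D$. Hoeffding's inequality therefore gives soundness with error
$e^{-2}<1/3$, and gives the stated property for $t=\lceil 4/\gamma^2\rceil$.
\end{proof}

\section{Easy queries that resist every reformulation}\label{main-sec}

We now state our main theorem.

\begin{theorem}[No reasoner is universal]\label{main-thm}
Suppose that $\coNP\not\subseteq\NP/\poly$. There is a constant $\beta>0$ such
that for every nonuniform reasoner $A$ there is an infinite family of formulas
$F$, of constant depth and of size polynomial in their number of variables $n$,
with the following properties.
\begin{compactenum}
\item The variables of $F$ are divided into blocks. Given any partial assignment
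$\rho$, fill in the hidden variables so that each block containing one has even
parity. Then $F|_\rho$ is a tautology if and only if this assignment satisfies
$F$.
\item For $\rho$ drawn from $M_p(U_n)$, $F|_\rho$ is a tautology with
probability at least $1-n^{-\beta}$.
\item If $\theta$ is a safe reformulation of $F$ and $v\geq n^{-\beta}$, then
every claim $(\theta,v,a)$ that $A$ certifies from $M_p(U_n)$ has cost
$n^{\omega(1)}$.
\end{compactenum}
For uniform reasoners it suffices to suppose that $\coNP\not\subseteq\AM$.
\end{theorem}

The proof uses one substantial published result. Let $G\subseteq X_1\times X_2
\times X_3$ be a set of triples, where the $X_i$ are disjoint. A {\em matching}
in $G$ is a set of pairwise disjoint triples.

\begin{theorem}[Gap hardness of three-dimensional
matching~\cite{kann91,almss98,petrank94}]\label{gap-thm}
There are a constant $\alpha\in(0,1)$ and a polynomial-time map from formulas to
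pairs $(G,k)$ such that $G$ has a matching of size $k$ if the formula is
satisfiable, and otherwise every matching in $G$ has size at most $(1-\alpha)k$.
\end{theorem}

We call these instances {\em positive} and {\em negative}, respectively. Taking
at least $|G|$ disjoint copies of $G$ and scaling $k$, we may assume that $|G|
\leq k^2$ and that $k$ exceeds any given constant. We do so from now on. After
renaming its elements, an instance then has a description of length $\poly(k)$.

\subsection{The query}

\paragraph{Parameters.}
Put $c=\lceil 5/\alpha\rceil$, and let $q$ be the least prime with $q\geq k^5$.
Let $b$ be the least positive integer for which $\lambda=p^b/2$ satisfies
$\lambda q^{c+4}\leq k^{-3}$. Then $b=O(\log k)$ and $\lambda q^{c+4}>pk^{-3}$.
Put
\[
\sigma=\left\lceil\frac{(1-\frac{1}{2c})k}{\lambda q^{c+4}}\right\rceil,
\qquad\mbox{so that}\qquad
\frac{k^4}{2}\leq\sigma\leq\frac{k^4}{p}+1.
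\]
A {\em point} is a tuple
\[
u=(e,\ g_0,g_1,\ldots,g_c,\ h_1,h_2,h_3)\in
\Omega=\{0,\ldots,\sigma-1\}\times\bbF_q^{c+4}.
\]
We call $e$ the {\em address} of $u$. Since $k$ is large, $(c+1)\sigma\leq q$, so
the numbers $e_j=(c+1)e+j$, over all addresses $e$ and all $0\leq j\leq c$, are
distinct elements of $\bbF_q$. We also name the triples of $G$ by distinct
elements of $\bbF_q$.

There is a block of $b$ attributes for each point, so $n=b|\Omega|$ and $k\leq n
\leq k^{O(1)}$. An assignment $x$ represents the set $Z(x)\subseteq\Omega$ of
points whose blocks have odd parity.

\paragraph{Three properties of sets of points.}
We say that $Z\subseteq\Omega$ is {\em small} if $|Z|<(1+1/c)k$, and {\em spread}
if each of the coordinates $h_1,h_2,h_3$ takes at least $(1-1/c)k$ distinct
values on $Z$. We say that $Z$ is {\em legal} if its points have distinct
addresses and there is a polynomial $P$ over $\bbF_q$ of degree less than
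$(c+1)k$ such that
\begin{compactitem}
\item every point of $Z$ has $g_j=P(e_j)$ for $j=1,\ldots,c$;
\item for every point of $Z$, the element $g_0-P(e_0)$ is the name of a triple
of $G$, which we call the {\em label} of the point; and
\item for $i=1,2,3$, any two points of $Z$ whose labels have the same element in
$X_i$ have the same coordinate $h_i$.
\end{compactitem}
Every superset of a spread set is spread, and every subset of a legal set is
legal. Now define
\[
f(Z)=1\quad\Longleftrightarrow\quad
Z\mbox{ is spread, and $Z$ is either small or not legal.}
\]
To evaluate $f$ we only need to test legality when $Z$ is not small. If its
addresses are distinct, such a set prescribes $c|Z|\geq(c+1)k$ values of $P$, so
interpolation yields the only candidate for $P$. Thus $f$ is computable in
polynomial time. In Appendix~\ref{depth-appendix} we check that $f(Z(x))$ is in
fact computed by a formula $F=F_{G,k}$ of constant depth that can be written
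down in time $\poly(k)$. This is our query.

\begin{proposition}[Negative instances give easy queries]\label{negative}
If $(G,k)$ is negative, then $f(Z)=1$ exactly when $Z$ is spread and not legal.
Consequently $f$ is monotone, $f$ is $0$ on all legal sets, and $F$ has the first
property in Theorem~\ref{main-thm}.
\end{proposition}
\begin{proof}
We must show that no set $Z$ is small, spread and legal. Suppose that one is. For
each $i=1,2,3$, choose one point of $Z$ for each value that $h_i$ takes, and mark
the other points. This marks at most $|Z|-(1-1/c)k$ points for each $i$, so the
number of points that are never marked is at least
\[
3(1-1/c)k-2|Z|>3(1-1/c)k-2(1+1/c)k=(1-5/c)k\geq(1-\alpha)k.
\]
Any two unmarked points differ in all of $h_1,h_2,h_3$. As $Z$ is legal, their
labels are disjoint. So $G$ has a matching of size greater than $(1-\alpha)k$, a
contradiction.

Being spread and being not legal are both preserved by adding points, so $f$ is
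monotone. Given $\rho$, let $R(\rho)$ be the set of points whose blocks are
completely revealed and have odd parity. Every $x$ that extends $\rho$ has $Z(x)
\supseteq R(\rho)$, with equality for the assignment described in the theorem.
Hence $F|_\rho$ is a tautology if and only if $f(R(\rho))=1$, that is, if and
only if that assignment satisfies $F$.
\end{proof}

Call a set $R\subseteq\Omega$ {\em typical} if $(1-1/c)k\leq|R|\leq k$ and no two
of its points agree in any one of the coordinates $e,h_1,h_2,h_3$. A typical set
is small and spread, so it has $f(R)=1$.

\begin{proposition}[Most examples are typical]\label{typical}
For $\rho$ drawn from $M_p(U_n)$, the set $R(\rho)$ is typical with probability
at least $1-\frac{1}{2k}$.
\end{proposition}
\begin{proof}
Each point belongs to $R(\rho)$ independently with probability $\lambda$. The
expected size $\lambda\sigma q^{c+4}$ is within $k^{-3}$ of $(1-\frac{1}{2c})k$,
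so by the Chernoff bound the size is in the required range except with
probability $2^{-\Omega(k)}$. The expected number of pairs that agree in one of
the four coordinates is at most $\frac{k^2}{2}(\frac{1}{\sigma}+\frac{3}{q})=
O(k^{-2})$. The sum of these bounds is below $\frac{1}{2k}$ for large $k$.
\end{proof}

\subsection{Hiding a matching behind a mask}

A {\em disguised copy} of $G$ is a random set of points drawn as follows. Choose,
uniformly and independently, a polynomial $P$ of degree less than $(c+1)k$, a
function $h:X_1\cup X_2\cup X_3\to\bbF_q$, and an assignment of distinct
addresses to the triples of $G$. A triple $\tau=(\tau_1,\tau_2,\tau_3)$ with
address $e$ gives the point
\[
u_\tau=\bigl(e,\ \mathrm{name}(\tau)+P(e_0),\ P(e_1),\ldots,P(e_c),\
h(\tau_1),h(\tau_2),h(\tau_3)\bigr).
\]
The copy is $Z=\{u_\tau:\tau\in G\}$, and it is always legal. Let $D_G$ be the
distribution obtained by drawing a disguised copy $Z$ and then a uniformly
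random $x$ with $Z(x)=Z$. We can sample from $D_G$ without knowing anything about
the matchings of $G$.

If $(G,k)$ is negative, then $F$ is false throughout the support of $D_G$, by
Proposition~\ref{negative}. If it is positive, then a distribution close to
$D_G$ can be passed off as the uniform distribution.

\begin{proposition}[Positive instances can imitate uniform examples]
\label{positive}
If $(G,k)$ is positive, then there are a distribution $D^*$ within statistical
distance $1/k$ of $D_G$ and a masking process $M^*$ such that $M^*(D^*)=
M_p(U_n)$.
\end{proposition}
\begin{proof}
Fix a matching $\tau^{(1)},\ldots,\tau^{(k)}$. We first observe that for each $j
\leq k$, the sequence $(u_{\tau^{(1)}},\ldots,u_{\tau^{(j)}})$ is uniformly
distributed over the sequences of $j$ points with distinct addresses. Indeed,
once the addresses are fixed, these points use the values of $P$ at $(c+1)j\leq
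(c+1)k$ distinct places and the values of $h$ at $3j$ distinct elements, and all
of these values are uniform and independent.

We now construct a pair $(x,\rho)$. Draw $\rho$ from $M_p(U_n)$ and put $R=
R(\rho)$. Let $R'$ be the set of points whose blocks are completely revealed and
have even parity. If $R$ is typical, list its points in random order as $u_1,
\ldots,u_j$, and draw a disguised copy $Z$ conditioned on $u_{\tau^{(i)}}=u_i$
for $i=1,\ldots,j$. Do the same for any other $R$ that has at most $k$ points and
distinct addresses. For all remaining $R$, draw a disguised copy $Z$ with no
conditioning.

Given that $R$ has $j\leq k$ points and distinct addresses, the list $u_1,\ldots,
u_j$ is uniform over the sequences with distinct addresses. By our observation,
$Z$ then has the distribution of a disguised copy. It has this distribution in
the remaining case too, and so it has it overall.

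Obtain $x$ from $\rho$ by filling in each block that contains a hidden variable
uniformly at random, subject to its parity being odd if its point is in $Z$ and
even otherwise. Then $x$ extends $\rho$. So if $D^*$ is the distribution of $x$,
there is a masking process $M^*$ with $M^*(D^*)=M_p(U_n)$.

To compare $D^*$ with $D_G$, obtain $x'$ from $x$ by redrawing each completely
revealed block whose parity disagrees with $Z$, uniformly with the other parity.
We claim that $x'$ has distribution $D_G$. Condition on the set of revealed
positions, on $R$, and on $Z$. Since $Z$ depends on $\rho$ only through $R$, the
blocks of $\rho$ remain independent. A completely revealed block is uniform
given its parity, and the revealed bits of any other block are uniform. In both
cases the block of $x'$ is uniform among the strings of the parity prescribed by
$Z$. This proves the claim.

Finally, if $R$ is typical then $R\subseteq Z$, and so $x=x'$ unless $Z$ meets
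$R'$. Given $R$ and $Z$, each point outside $R$ lies in $R'$ with probability
$\lambda/(1-\lambda)\leq 2\lambda$. As $|Z|\leq k^2$, Proposition~\ref{typical}
gives $\Pr[x\neq x']\leq\frac{1}{2k}+2\lambda k^2\leq\frac{1}{k}$.
\end{proof}

Note that the two distributions of examples are {\em equal}. This is why the
number of examples that a reasoner draws will play no role.

\subsection{A reformulation is a refutation}

For a query $\theta$ over our $n$ attributes and any auxiliary variables, put
\[
\err(\theta)=\Pr_{x\in D_G}[\theta|_x\mbox{ is a tautology}].
\]
If $(G,k)$ is negative, every safe reformulation of $F$ has $\err(\theta)=0$. For
a reasoner $A$, let $\cost_A(G,k)$ be the least cost of a claim $(\theta,v,a)$
with $v\geq\err(\theta)+3/k$ that $A$ certifies from $M_p(U_n)$, or $\infty$ if
there is none. Algorithm~\ref{protocol} is an Arthur--Merlin protocol in which
such a claim serves as evidence that the instance is not positive.

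\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Parameter}{parameter}
\Parameter{A reasoner $A$.}
\Input{An instance $(G,k)$, a cost bound $s$, and a confidence parameter $r$.}
\Begin{
$t\leftarrow 2k^2(s+r+2)$.\;
Arthur publicly draws $x^{(1)},\ldots,x^{(t)}$ from $D_G$, and the data for $t$
runs of $A$, each consisting of $s$ examples from $M_p(U_n)$ and $s$ random
bits.\;
Merlin sends a claim $(\theta,v,a)$ of some cost $s'\leq s$, assignments
$y^{(1)},\ldots,y^{(t)}$ to its auxiliary variables, and a proof for each run.\;
{\em Test 1:} $\theta(x^{(i)},y^{(i)})$ is false for at least
$(1-v+\frac{5}{2k})t$ indices $i$.\;
{\em Test 2:} $A$ accepts in at least $t/2$ of the runs, using the first $s'$
examples and random bits of each.\;
\Return{{\em Accept} if both tests pass, and otherwise {\em Reject}}
}
\caption{RefuteMatching}\label{protocol}
\end{algorithm}

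\begin{proposition}[Analysis of RefuteMatching]\label{protocol-analysis}
If $\cost_A(G,k)\leq s$, then with probability at least $1-2^{-r}$ Merlin has a
reply that is accepted. If $(G,k)$ is positive, then he has one with probability
at most $2^{-r}$.
\end{proposition}
\begin{proof}
Fix a claim. For Test 1, Merlin can answer each index independently with
probability $1-\err(\theta)$. For Test 2, he can answer each run independently
with the probability that a run is accepting. By Hoeffding's inequality, each of
the two fractions that he can answer deviates from its mean by $\frac{1}{2k}$ or
more in a given direction with probability at most $\exp(-t/2k^2)\leq
2^{-(s+r+2)}$. We will use that $\frac{1}{2k}\leq\frac16$.

If $\cost_A(G,k)\leq s$, then Merlin sends a claim for which the two means are at
least $1-v+3/k$ and $2/3$. Both tests can then be passed, except with probability
at most $2^{-r}$.

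Now suppose that $(G,k)$ is positive, and fix any claim. If $\err(\theta)\geq
v-2/k$, then the first mean is at most $1-v+2/k$. Otherwise, take $D^*$ and $M^*$
from Proposition~\ref{positive}. Extend $D^*$ to the auxiliary variables by
choosing, for each $x$, an assignment $y$ that falsifies $\theta|_x$ if there is
one, and an arbitrary $y$ if not. Extend $M^*$ by hiding $y$. Under the extended
distribution, $\theta$ holds with probability
\[
\Pr_{x\in D^*}[\theta|_x\mbox{ is a tautology}]\leq\err(\theta)+1/k<v,
\]
and the masked examples are distributed exactly as Arthur's. So by the soundness
of $A$, the second mean is at most $1/3$. In either case, Merlin can pass both
tests with this claim with probability at most $2^{-(s+r+2)}$. A union bound over
the fewer than $2^{s+1}$ claims completes the proof.
\end{proof}

Arthur's samples can be generated from fair coins with statistical error
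$2^{-r}$, and the protocol then runs in time $\poly(k,s,r)$, given any advice that
$A$ needs.

\medskip
\begin{proof}[Proof of Theorem~\ref{main-thm}]
For each large $k$, let $(G_k,k)$ be a negative instance that maximizes
$\cost_A$. Suppose that $\cost_A(G_k,k)\leq k^d$ for some constant $d$ and all
large $k$. Then RefuteMatching with $s=k^d$ accepts all negative instances and
rejects all positive ones, with error at most $2^{1-r}$. If $A$ is uniform, this
and Theorem~\ref{gap-thm} give $\coNP\subseteq\AM$. In general, take $r=\poly(k)$
so large that $2^{r-1}$ exceeds the number of instances with parameter $k$. Some
fixed choice of Arthur's coins is then correct for all of them. Taking these
coins as advice, along with the advice of $A$, gives $\coNP\subseteq\NP/\poly$.

So under our assumption, there is an infinite set of $k$ on which $\cost_A(G_k,k)
=k^{\omega(1)}$. Our family consists of the formulas $F_{G_k,k}$ for these $k$.
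Since $n=k^{O(1)}$, there is a constant $\beta>0$, independent of $A$, with
$n^{-\beta}\geq 3/k$. The first property is Proposition~\ref{negative}. The
second follows from Proposition~\ref{typical}, since $F|_\rho$ is a tautology
whenever $R(\rho)$ is typical. The third holds because a safe reformulation has
$\err(\theta)=0$.
\end{proof}

The proof gives somewhat more. A reformulation need not be safe: one that is
wrong on an $\eta$ fraction of $D_G$ still cannot be certified to be
$(\eta+n^{-\beta})$-valid at polynomial cost. Also, if for some $\delta>0$
unsatisfiability of formulas of length $m$ does not have nondeterministic
circuits of size $O(2^{m^\delta})$, then the same argument gives a lower bound of
$2^{n^{\Omega(1)}}$ on the cost.

\paragraph{Consequences for proof systems and witnessing.}
Applying Theorem~\ref{main-thm} to the reasoner of Proposition~\ref{counting},
with a rational $v$ between $n^{-\beta}$ and $\frac32n^{-\beta}$, we obtain:

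\begin{corollary}[No encoding has short proofs]\label{proof-cor}
Suppose that $\coNP\not\subseteq\AM$, and let $V(\theta,\rho,\pi)$ be a
polynomial-time predicate that holds only if $\theta|_\rho$ is a tautology. There
is an infinite family of formulas $F$ with the first two properties in
Theorem~\ref{main-thm} such that, for every constant $d$, all but finitely many
$F$, and every safe reformulation $\theta$ of $F$ of size at most $n^d$,
\[
\Pr_{\rho\in M_p(U_n)}\bigl[V(\theta,\rho,\pi)\mbox{ holds for some $\pi$ of
length at most }n^d\bigr]<2n^{-\beta}.
\]
\end{corollary}

Here $V$ may check proofs in any propositional proof system, such as Extended
Frege. It may also be any polynomial-time notion of witnessing that is sound for
all formulas. So no such notion is best possible, even up to rewriting the
premises, since the first property is a feasible and exact way to witness $F$.
Finally, $V$ may be the algorithm for a tractable restriction-closed set of
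proofs. If $\theta$ has such a proof from premises that are witnessed true under
$\rho$, then $\theta|_\rho$ has one without them~\cite{juba12}. So no collection
of implicitly learned premises, however large, that is witnessed with probability
$2n^{-\beta}$ can complete a proof of $\theta$.

\section{When a universal fragment exists}\label{universal}

We now return to our original question, and show that the assumption in
Theorem~\ref{main-thm} is the right one. We compare a strong and a very weak
sense in which one method may do the work of another.

\begin{definition}[Subsuming and keeping up]
A fragment $\calT$ {\em subsumes} a fragment $\calT'$ if every query $\chi$ has an
exact reformulation $\theta$ of size $\poly(|\chi|)$ such that $\theta|_\rho\in
\calT$ whenever $\chi|_\rho\in\calT'$.

A reasoner {\em keeps up} with $\calT'$ if, for every query $\chi$ such that
$\chi|_\rho\in\calT'$ with probability at least $0.99$ over $M_p(U_n)$, it
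certifies from $M_p(U_n)$ some claim $(\theta,0.01,a)$ of cost $\poly(|\chi|)$ in
which $\theta$ is a safe reformulation of $\chi$.

In both cases the polynomial may depend on $\calT'$.
\end{definition}

Recall that a propositional proof system is {\em optimal} if, for every other
proof system $Q$, its shortest proofs are at most polynomially longer than those
of $Q$. Whether one exists is an open problem~\cite{kp89}. We say that {\em $\AM$
can be derandomized} if every promise problem with an Arthur--Merlin protocol is
solved by a language in $\NP$. This holds if $\mathsf{E}$ requires
nondeterministic circuits of size $2^{\Omega(n)}$~\cite{mv05}.

\begin{theorem}[Characterization of universality]\label{equivalence}
The following are equivalent.
\begin{compactenum}[(a)]
\item $\coNP\subseteq\NP/\poly$.
\item Some nonuniformly tractable fragment subsumes every nonuniformly tractable
fragment.
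\item Some nonuniform reasoner keeps up with every nonuniformly decidable
fragment.
\end{compactenum}
Let (b$'$) and (c$'$) be the uniform versions of (b) and (c), and let (a$'$) state
that an optimal proof system exists. Then (a$'$) implies (b$'$), which implies
(c$'$). If $\AM$ can be derandomized, then (c$'$) implies (a$'$).
\end{theorem}

The algorithm for a fragment sees only the restricted query. We therefore first
show that the threshold basis can carry side information through a restriction.

\begin{proposition}[Tags survive restrictions]\label{tags}
From a formula $\phi$ over $x_1,\ldots,x_n$ and a string $z$, we can compute in
polynomial time an equivalent formula $\Tagged(\phi,z)$ with the following
property. For every $\rho$, either $\Tagged(\phi,z)|_\rho$ is a constant, or
$\phi$, $z$ and $\rho$ can be recovered from it in polynomial time.
\end{proposition}
\begin{proof}
Let $K$ be $2^{n+1}$ times an odd positive integer whose binary expansion encodes
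$(\phi,z)$, and put
\[
\Tagged(\phi,z)=\Bigl[K\phi+\sum_{i=1}^n2^ix_i\geq K\Bigr].
\]
As $\sum_i2^i<K$, this is equivalent to $\phi$, and it is witnessed exactly when
$\phi$ is. When it is not witnessed, its restriction is
\[
\Bigl[K(\phi|_\rho)+\sum_{i:\rho_i=*}2^ix_i\geq K-\sum_{i:\rho_i=1}2^i\Bigr],
\]
from which we read off $K$, the hidden variables, and the variables set to $1$.
\end{proof}

We can also recognize the nonconstant restrictions of tags, by decoding and then
recomputing the restriction.

\medskip
\begin{proof}[Proof of Theorem~\ref{equivalence}]
{\em (a) implies (b), and (a$'$) implies (b$'$).} Under (a), let $\Pi$ be a proof
system, verifiable with advice, in which every tautology has a proof of
polynomial length. Under (a$'$), let $\Pi$ be an optimal proof system. For a
formula $\phi$ and a circuit $C$ that takes partial assignments as input, let
$\Sound(\phi,C)$ be the usual polynomial-size formula that is a tautology exactly
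when $\phi(x)=1$ for all $\rho$ with $C(\rho)=1$ and all $x$ extending $\rho$.

Let $\calT$ consist of $1$ and all formulas $\Tagged(\phi,(C,\pi))|_\rho$ such
that $\pi$ is a $\Pi$-proof of $\Sound(\phi,C)$ and $C$ accepts every partial
assignment extending $\rho$. Its members are tautologies, and it is closed under
restrictions. To see that it is tractable, consider the algorithm that accepts
$1$, and on any other input decodes the tag, checks $\pi$, and accepts if
$C(\rho)=1$. It accepts all of $\calT$, and accepts only tautologies.

Now let $\calT'$ be a tractable fragment and $\chi=(H,\varphi)$ a query. Let $\phi$
be the formula $\bigwedge H\Rightarrow\varphi$, and let $C$ be a polynomial-size
circuit that, given $\rho$, runs the algorithm for $\calT'$ on $\chi|_\rho$. Then
$\Sound(\phi,C)$ is a tautology, and it has a $\Pi$-proof $\pi$ of polynomial
length. This is immediate under (a). Under (a$'$), the map from $\chi$ to
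$\Sound(\phi,C)$ is computable in polynomial time, so there is a proof system in
which $\chi$ itself is a proof of $\Sound(\phi,C)$, and we use the optimality of
$\Pi$. Put $\theta=\Tagged(\phi,(C,\pi))$. If $\chi|_\rho\in\calT'$, then $C$
accepts every extension of $\rho$, because $\calT'$ is closed under restrictions.
Hence $\theta|_\rho\in\calT$.

{\em (b) implies (c), and (b$'$) implies (c$'$).} Apply Proposition~\ref{counting}
with the predicate that runs the algorithm for the universal fragment on
$\theta|_\rho$. Its proof is unaffected by advice.

{\em The remaining implications.} Let $\calI$ be any set of triples $(G,k,z)$ in
which $(G,k)$ is a negative instance with $k\geq 300$ and $z$ is a string. Let
$\calT_\calI$ consist of $1$ and all tautological restrictions of the formulas
$\Tagged(F_{G,k},(G,k,z))$ for $(G,k,z)\in\calI$. This is a fragment. By
Propositions~\ref{negative} and~\ref{tags}, it can be decided in polynomial time
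given a test for membership in $\calI$. By Proposition~\ref{typical}, each of
these tagged formulas restricts to a member of $\calT_\calI$ with probability at
least $0.99$. As $0.01\geq 3/k$, a reasoner $A$ that keeps up with $\calT_\calI$
satisfies
\begin{equation}\label{cost-bound}
\cost_A(G,k)\leq\poly(k+|z|)\qquad\mbox{for all }(G,k,z)\in\calI.
\end{equation}

Suppose that $A$ is as in (c). Let $\calI$ consist of the instances $(G_k,k)$ that
maximize $\cost_A$, with $z$ empty. There is one for each $k$, so $\calT_\calI$ is
nonuniformly decidable. Then (\ref{cost-bound}) gives (a), as in the proof of
Theorem~\ref{main-thm}.

Suppose finally that $A$ is as in (c$'$) and that $\AM$ can be derandomized. By
Proposition~\ref{protocol-analysis}, there is a language $L\in\NP$ that contains
$(G,k,1^s)$ whenever $\cost_A(G,k)\leq s$, and never contains it when $(G,k)$ is
positive. For a formula $\psi$, let $(G_\psi,k_\psi)$ be the instance obtained from
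$\neg\psi$ by Theorem~\ref{gap-thm}. Define a proof system $\Pi$ in which a proof
of $\psi$ consists of $1^s$ and a witness that $(G_\psi,k_\psi,1^s)\in L$. This
system is sound. Given any proof system $Q$, let $\calI$ consist of the triples
$(G_\psi,k_\psi,(\psi,\pi))$ such that $\pi$ is a $Q$-proof of $\psi$. Then
$\calT_\calI$ is decidable, and by (\ref{cost-bound}) each such $\psi$ has a
$\Pi$-proof of length $\poly(|\psi|+|\pi|)$. So $\Pi$ is complete and optimal.
\end{proof}

\section{The role of the masking process}\label{trust}

The examples in Theorem~\ref{main-thm} are masked independently, but the proof
uses the fact that the reasoner must also be sound under $M^*$, which looks at the
example before choosing what to hide. We now show that this is essential. Call an
algorithm a {\em trusting reasoner} if it meets Definition~\ref{reasoner-def} for
all distributions $D$, but only for the process that applies $M_p$ to the
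attributes and hides the auxiliary variables.

\begin{theorem}[A universal trusting reasoner]\label{trust-thm}
There is a nonuniform trusting reasoner, which uses no proofs, with the following
property. For every nonuniformly tractable fragment $\calT$, every query $\chi$
and every $\gamma>0$, there is an exact reformulation $\theta$ of $\chi$ such that,
for every $D$ and $v$ with $\Pr_{\rho\in M_p(D)}[\chi|_\rho\in\calT]\geq v+\gamma$,
the reasoner certifies from $M_p(D)$ a claim $(\theta,v,a)$ of cost polynomial in
$|\chi|$, $1/\gamma$ and the length of $v$.
\end{theorem}
\begin{proof}
For $S\subseteq\{1,\ldots,n\}$, let $x_S$ be the partial assignment that reveals
$x$ on $S$. For $t\geq n$, fix a list $L_{n,t}$ of $t(t+2)$ such sets with the
following property: every circuit with a description of at most $t$ bits that
accepts a $p$-random set with probability at least $1/t$ accepts a member of the
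list. A list of independent $p$-random sets fails with probability at most
$2^{t+1}e^{-(t+2)}<1$, so such lists exist. They are the reasoner's advice.

Let $C$ be any circuit on partial assignments. Call $t\geq n$ {\em adequate} if it
exceeds a fixed polynomial bound on the description length of the circuits $S
\mapsto C(x_S)$ for $x\in\{0,1\}^n$. Let $\theta(\chi,C,t)$ be the query whose
hypotheses define an auxiliary variable for each gate of each of the circuits $x
\mapsto C(x_S)$ with $S\in L_{n,t}$, and whose goal is the disjunction of $\chi$
with the outputs of these circuits. Its restriction to $x$ is a tautology exactly
when $\chi(x)=1$ or $C(x_S)=1$ for some $S\in L_{n,t}$.

The annotation consists of $\chi$, $C$ and $1^t$. The reasoner checks that $t$ is
adequate and that $\theta=\theta(\chi,C,t)$. It then accepts if $C$ accepts at
least a $v+1/t+t^{-1/2}$ fraction of the first $t$ examples. If $\theta|_x$ is not
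a tautology, then $\Pr_S[C(x_S)=1]<1/t$ by the choice of the list. Hence for every
$C$ and $D$,
\[
\Pr_{\rho\in M_p(D)}[C(\rho)=1]\leq\Pr_D[\theta]+1/t,
\]
and Hoeffding's inequality shows that the reasoner is sound.

Given $\calT$ and $\chi$, let $C$ run the algorithm for $\calT$ on $\chi|_\rho$, and
take the least adequate $t\geq 9/\gamma^2$. Then $C(x_S)=1$ implies $\chi(x)=1$, so
$\theta(\chi,C,t)$ is an exact reformulation. Since $1/t+2t^{-1/2}\leq\gamma$,
Hoeffding's inequality shows that the claim is certified.
\end{proof}

Thus the queries of Theorem~\ref{main-thm} are certified, from the very same
examples, by a single reasoner that assumes the masks are independent. By
Proposition~\ref{positive}, no number of examples can confirm that assumption.

\section{Directions for future work}

\subsection{Intermediate masking processes}
Between Theorems~\ref{main-thm} and~\ref{trust-thm} lie reasoners that must be
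sound whenever the masks are independent of the examples, but that do not know
how the masks are distributed. Our lower bound does not apply, since $M^*$ depends
on the example. Neither does our upper bound, since the lists $L_{n,t}$ depend on
the distribution of the masks. We do not know whether a universal reasoner exists
in this case.

\subsection{Removing the randomness}
Our characterization for uniform algorithms relies on derandomizing $\AM$ in one
direction. It would be interesting to know whether a universal tractable fragment
yields an optimal proof system outright.

\subsection{Natural queries}
Our queries are built for the purpose. One may ask whether a constraint with a
fast propagator that is used in practice already resists every encoding for a
strong proof system such as Extended Frege. By the construction in
Theorem~\ref{equivalence}, a single tractable fragment does handle all propagators
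whose soundness has short proofs in any one fixed system.

\appendix
\section*{Appendix}

\section{The query has constant depth}\label{depth-appendix}

\begin{proposition}
A formula of constant depth computing $f(Z(x))$ can be constructed from $(G,k)$ in
time $\poly(k)$.
\end{proposition}
\begin{proof}
A circuit of constant depth unfolds into a formula of polynomial size, so it
suffices to describe such a circuit. Since $q=\poly(k)$, we can represent a field
element by $q$ wires, exactly one of which is true. We use three standard
operations.
\begin{compactitem}
\item Any function of a constant number of field elements and bits has a DNF of
polynomial size.
\item The integer sum of polynomially many bits or field elements has polynomially
many possible values, and each can be tested by two threshold connectives. This
gives counting, parities, and sums in $\bbF_q$.
\item A product of polynomially many field elements is zero if a factor is zero.
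Otherwise it is obtained by adding discrete logarithms modulo $q-1$, using tables
for the logarithm and its inverse.
\end{compactitem}
We first compute the parities of the blocks, which gives $Z$. By counting, we test
whether $Z$ is small, whether it is spread, and whether its addresses are distinct.
These tests determine $f(Z)$ unless $Z$ is not small and has distinct addresses, so
assume that this is the case.

For each element of $\bbF_q$, disjunctions over the points tell us whether it
equals $e_j$ for a point of $Z$ and some $j\geq 1$, and if so, what the prescribed
value $g_j$ is. By counting, we select the set $J$ of the first $(c+1)k$ such
elements. Writing $w_i$ for the value prescribed at $i\in J$, the only candidate for
$P$ is
\[
P(\xi)=\sum_{i\in J}w_i\prod_{i'\in J\setminus\{i\}}\frac{\xi-i'}{i-i'}.
\]
We compute this for all $\xi\in\bbF_q$ in parallel. To do so, we let $i$ and $i'$
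range over all of $\bbF_q$, and replace the terms and factors that do not belong by
$0$ and $1$ respectively. Given the table of $P$, legality is a conjunction of
conditions on single points and on pairs of points, each of which involves a
constant number of bits and field elements.
\end{proof}

\begin{thebibliography}{99}

\bibitem{almss98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
{\em J. ACM}, 45(3):501--555, 1998.

\bibitem{bknw09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In {\em Proc. IJCAI}, 2009. arXiv:0905.3757.

\bibitem{bm84}
G.~R. Blakley and C.~Meadows.
Security of ramp schemes.
In {\em Proc. CRYPTO}, 1984.

\bibitem{cgrss25}
B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov.
Monotone circuit complexity of matching.
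arXiv:2507.16105, 2025.

\bibitem{dm02}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
{\em J. Artificial Intelligence Research}, 17:229--264, 2002.

\bibitem{ff93}
J.~Feigenbaum and L.~Fortnow.
Random-self-reducibility of complete sets.
{\em SIAM J. Computing}, 22(5):994--1005, 1993.

\bibitem{gmw91}
O.~Goldreich, S.~Micali, and A.~Wigderson.
Proofs that yield nothing but their validity or all languages in NP have
zero-knowledge proof systems.
{\em J. ACM}, 38(3), 1991.

\bibitem{ikllms19}
C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov, and
K.~Sreenivasaiah.
On the complexity of hazard-free circuits.
{\em J. ACM}, 66(4), 2019. arXiv:1711.01904.

\bibitem{juba12}
B.~Juba.
Learning implicitly in reasoning in PAC-Semantics.
arXiv:1209.0056, 2012.

\bibitem{juba13a}
B.~Juba.
PAC quasi-automatizability of resolution over restricted distributions.
arXiv:1304.4633, 2013.

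\bibitem{juba13b}
B.~Juba.
On non-automatizability in PAC-Semantics.
ECCC Report TR13-094, 2013.

\bibitem{kann91}
V.~Kann.
Maximum bounded 3-dimensional matching is MAX SNP-complete.
{\em Information Processing Letters}, 37(1):27--35, 1991.

\bibitem{kp89}
J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak.
Propositional proof systems, the consistency of first order theories and the
complexity of computations.
{\em J. Symbolic Logic}, 54(3):1063--1079, 1989.

\bibitem{michael10}
L.~Michael.
Partial observability and learnability.
{\em Artificial Intelligence}, 174(11):639--669, 2010.

\bibitem{mv05}
P.~B. Miltersen and N.~V. Vinodchandran.
Derandomizing Arthur--Merlin games using hitting sets.
{\em Computational Complexity}, 14(3):256--279, 2005.

\bibitem{petrank94}
E.~Petrank.
The hardness of approximation: gap location.
{\em Computational Complexity}, 4(2):133--157, 1994.

\bibitem{razborov85}
A.~A. Razborov.
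Lower bounds on monotone complexity of the logical permanent.
{\em Matematicheskie Zametki}, 37(6):887--900, 1985.

\bibitem{sk96}
B.~Selman and H.~Kautz.
Knowledge compilation and theory approximation.
{\em J. ACM}, 43(2):193--224, 1996.

\bibitem{shamir79}
A.~Shamir.
How to share a secret.
{\em Communications of the ACM}, 22(11):612--613, 1979.

\bibitem{tardos88}
\'E.~Tardos.
The gap between monotone and non-monotone circuit complexity is exponential.
{\em Combinatorica}, 8(1):141--142, 1988.

\bibitem{valiant00}
L.~G. Valiant.
Robust logics.
{\em Artificial Intelligence}, 117(2):231--253, 2000.

\bibitem{yap83}
C.-K. Yap.
Some consequences of non-uniform conditions on uniform classes.
{\em Theoretical Computer Science}, 26(3):287--300, 1983.

\end{thebibliography}

\end{document}
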